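# Langevin Dynamics in Function Space: Spectral Gaps from Measure Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function-space diffusion models perturb data with a Gaussian random field and sample the perturbed law by Langevin dynamics. The score is defined through the density of this law with respect to the noise. We show that this density also controls how fast the sampler mixes. If it has a finite second moment $M$, the dynamics has a spectral gap of order at least $(M\log 2M)^{-1/2}$ at every resolution. If it has a finite moment of some order $p>2$, a logarithmic Sobolev inequality holds. Both integrability thresholds are exact, and the gap bound is optimal up to a logarithm. If the density merely exists, a gap appears after an arbitrarily small fraction of the data is discarded, and a logarithmic Sobolev inequality follows at every larger noise level. The data may lie entirely outside the Cameron–Martin space, and no regularity of the score is assumed. We deduce resolution-independent guarantees for a Crank–Nicolson sampler with a learned score. The main tool is a Cameron–Martin inequality for random shifts.

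## 1 Introduction

Diffusion models for functions aim to generate samples at a cost that does not grow as the discretization is refined. The denoising diffusion operators (DDOs) of Lim et al. (2023) are built on a measure-theoretic fact. If the data lie in the Cameron–Martin space of the Gaussian noise, then the perturbed data law is equivalent to the law of the noise. The score is the derivative of the logarithm of the resulting density, and samples are produced by a preconditioned Langevin equation.

This construction identifies the invariant measure, but it gives no rate of convergence. Lim et al. observe resolution independence numerically and leave the error analysis open. The missing ingredient is a functional inequality for the perturbed law, uniform in the resolution.

Two kinds of results are available. **(i)** Perturbation theorems require bounds on the log-density or on its gradient, which are unknown for general data. **(ii)** Results on Gaussian mixtures require bounded support or an exponential moment of the Cameron–Martin norm of the data. That norm is infinite in many examples where the density exists.

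It is not evident that a density should help at all. Even a bounded density can vanish on a strip and disconnect the space. A Gaussian mixture can have rare, distant components, each with its own bottleneck.

**Our approach** treats the density as the likelihood ratio of a detection problem. We show that, in one direction, a random shift of a Gaussian measure behaves like a single deterministic shift, whose length measures how well it can be detected. Two parts of the data that are each hard to tell from noise are then hard to tell from each other. This excludes bottlenecks.

Our contributions are as follows.

1. A square-integrable density implies a dimension-free Poincaré inequality, with a constant that is optimal up to a logarithm. Any higher moment implies a logarithmic Sobolev inequality. Neither hypothesis can be weakened on the $L^p$ scale.
2. Measure equivalence alone implies these inequalities for all but an arbitrarily small fraction of the data. For ergodic data, nothing has to be discarded.
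3. Under equivalence alone, the DDO Langevin equation converges in total variation, uniformly in the resolution. So does its Crank–Nicolson discretization with an approximate score, provided the true score has finite energy.
4. For data in a Euclidean ball of radius $R$, both constants are at most $e^{R^2/2}$ up to polynomial factors, in every dimension. The exponent is optimal.

## 2 Related Works

**Gaussian smoothing.** Zimmermann (2013) proved a logarithmic Sobolev inequality for Gaussian convolutions of compactly supported measures on the line. For support in a ball of radius $R$ and unit noise, Bardet et al. (2018) obtained the dimension-free Poincaré constant $e^{4R^2}$. Chen, Chewi and Niles-Weed (2021) obtained a logarithmic Sobolev constant of the same exponential order, and treated data with an exponential moment of $|X-X'|^2$. The heat-flow transport of Mikulincer and Shenfeld (2023) leads to $e^{R^2}$. Wang and Wang (2016) allow sub-Gaussian data with dimension-dependent constants, and Block et al. (2022) show that the inequality can fail when the noise is below the sub-Gaussian scale. In function space, the dimension-free results among these require data in the Cameron–Martin space, up to a fixed translation.

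**Sampling in function space.** Aida and Shigekawa (1994) treat densities whose logarithmic gradient is exponentially square-integrable. Hairer et al. (2014) prove spectral gaps for the preconditioned Crank–Nicolson algorithm of Cotter et al. (2013) under Lipschitz conditions on the potential. Pidstrigach et al. (2024) analyze reverse-time diffusions in Hilbert space. Baldassari et al. (2026) give dimension-uniform bounds for annealed Langevin dynamics on diagonal Gaussian mixtures. Cao et al. (2026) show that Langevin dynamics in high dimension is in general not robust to small $L^2$ score errors.

**Random shifts and detection.** Random shifts that preserve absolute continuity correspond to subcritical Gaussian multiplicative chaos (Kahane, 1985; Shamov, 2016). The second moment $M$ is the classical quantity in lower bounds for testing (Ingster and Suslina, 2003).

We borrow two ideas. The first is that, by Ehrhard's inequality, a convex function of a Gaussian vector has the law of a convex function of one Gaussian variable. Paouris and Valettas (2018) used this for small deviations, and W.-K. Chen (2024) proved related moment inequalities. The second is the use of reverse hypercontractivity to compare tests at two noise levels, as in Liu et al. (2020), Nagda and Wein (2026), and arXiv:2612.47594.

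## 3 Background: Gaussian Smoothing in Finite Dimensions

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and $\gamma_x$ its translate by $x$. For a probability measure $m$, let $\nu=m*\gamma$ be the law of $Y=X+\xi$, where $X\sim m$ and $\xi\sim\gamma$ are independent. Then
$$\Lambda(y):=\frac{d\nu}{d\gamma}(y)=\int e^{\langle x,y\rangle-|x|^2/2}\,m(dx).$$
The function $\Phi=\log\Lambda$ is convex and real analytic. Its gradient $\nabla\Phi(y)=\mathbb E[X\mid Y=y]$ is the score relative to $\gamma$. The Langevin equation
$$dU_t=\big(-U_t+\nabla\Phi(U_t)\big)\,dt+\sqrt2\,dW_t \tag{1}$$
is reversible with respect to $\nu$ and has energy $\mathcal E(f)=\int|\nabla f|^2d\nu$.

Let $C_P(\nu)$ and $C_{LS}(\nu)$ be the least constants such that, for all bounded Lipschitz $f$,
$$\operatorname{Var}_\nu(f)\le C_P\,\mathcal E(f),\qquad \operatorname{Ent}_\nu(f^2)\le 2C_{LS}\,\mathcal E(f).$$
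The spectral gap of (1) is $1/C_P$, and relative entropy decays at rate $2/C_{LS}$.

Write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, and let $X'$ be an independent copy of $X$. Gaussian integration and Minkowski's inequality give
$$\|\Lambda\|_2^2=\mathbb E\,e^{\langle X,X'\rangle},\qquad \|\Lambda\|_p\le\mathbb E\,e^{(p-1)|X|^2/2}. \tag{2}$$
The first expression involves only the inner product of two independent samples. It can stay bounded as $n\to\infty$ even when $|X|\to\infty$ almost surely.

## 4 Mixing of Denoising Diffusion Operators

Let $H$ be a separable Hilbert space and $C$ a positive trace-class covariance with eigenpairs $(\lambda_j,e_j)$. The data measure $\mu$ is any Borel probability measure on $H$. The noise is $\mu_\sigma=N(0,\sigma^2C)$, and the perturbed law is $\nu_\sigma=\mu*\mu_\sigma$.

In the whitened coordinates $x_j=\langle u,e_j\rangle/(\sigma\sqrt{\lambda_j})$, the noise is a sequence of independent standard Gaussians. By *resolution $n$* we mean the first $n$ coordinates. Their law $\nu_\sigma^n$ is a mixture as in Section 3, with density $\Lambda^n_\sigma=e^{\Phi^n_\sigma}$. Equation (1) is then the DDO Langevin equation at that resolution. We set
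$$C_P(\nu_\sigma)=\sup_nC_P(\nu^n_\sigma),\qquad C_{LS}(\nu_\sigma)=\sup_nC_{LS}(\nu^n_\sigma).$$
These are also the optimal constants on $H$ for cylinder functions, with energy $\sigma^2\int\|C^{1/2}Df\|^2d\nu_\sigma$.

For $p>1$, let $\|\Lambda_\sigma\|_p=\sup_n\|\Lambda_\sigma^n\|_p$. By martingale convergence, this is finite exactly when $d\nu_\sigma/d\mu_\sigma$ exists and lies in $L^p(\mu_\sigma)$, and it equals the norm of that density. In particular, for independent $u,u'\sim\mu$,
$$M_\sigma:=\|\Lambda_\sigma\|_2^2=\sup_n\mathbb E\exp\Big(\sigma^{-2}\sum_{j\le n}\lambda_j^{-1}\langle u,e_j\rangle\langle u',e_j\rangle\Big).$$
The letter $c$ denotes positive constants that depend only on their subscripts. Proofs are in Appendix B.

### 4.1 Functional Inequalities from Moments of the Density

**Theorem 1 (Spectral Gap).** *If $M_\sigma<\infty$, then*
$$C_P(\nu_\sigma)\le c\sqrt{M_\sigma\log(2M_\sigma)}.$$

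**Theorem 2 (Logarithmic Sobolev Inequality).** *If $\|\Lambda_\sigma\|_p<\infty$ for some $p>2$, then*
$$C_{LS}(\nu_\sigma)\le c_p\sqrt{M_\sigma}\,\log^{3/2}\big(2\|\Lambda_\sigma\|_p\big).$$
*In particular, $M_{\sigma_0}<\infty$ implies $C_{LS}(\nu_\sigma)<\infty$ for every $\sigma>\sigma_0$.*

If the whitened data satisfy $|X|\le R$, then (2) gives $M_\sigma\le e^{R^2}$ and $\|\Lambda_\sigma\|_3\le e^{R^2}$. Hence
$$C_P\le c(1+R)e^{R^2/2},\qquad C_{LS}\le c(1+R)^3e^{R^2/2}.$$

**Theorem 3 (Sharpness).** *Let $H$ be infinite-dimensional and fix $\sigma$. There are data measures carried by the Cameron–Martin space $C^{1/2}(H)$ with each of the following properties.*

*(a) $|X|=R$ for any prescribed $R\ge2$, $M_\sigma=\cosh R^2$, and $C_P(\nu_\sigma)\ge c\,e^{R^2/2}/R$. In particular, $C_P(\nu_\sigma)\ge c\sqrt{M_\sigma/\log M_\sigma}$.*

*(b) $\|\Lambda_\sigma\|_p<\infty$ for every $p<2$, but $C_P(\nu_\sigma)=\infty$.*

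*(c) $M_\sigma<\infty$, but $C_{LS}(\nu_\sigma)=\infty$.*

### 4.2 Measure Equivalence Alone

Theorem 3(b) shows that the Cameron–Martin assumption of Lim et al. does not imply a spectral gap. The next result shows that the obstruction is always confined to a small part of the data.

**Theorem 4 (Equivalence Suffices).** *Suppose $\nu_{\sigma_0}\ll\mu_{\sigma_0}$. Let $\varepsilon\in(0,1/2]$, and choose $L\ge1$ such that*
$$\nu_{\sigma_0}\big(d\nu_{\sigma_0}/d\mu_{\sigma_0}>L\big)\le\varepsilon/4.$$
*There is a Borel set $T\subset H$ with $\mu(T)\ge1-\varepsilon$ such that $\nu^T_\sigma=\mu(\cdot\mid T)*\mu_\sigma$ satisfies*
$$C_P(\nu_\sigma^T)\le cL\sqrt{\log 2L}\quad(\sigma\ge\sigma_0),\qquad C_{LS}(\nu^T_\sigma)\le c_{\sigma/\sigma_0}L\log^{3/2}(2L)\quad(\sigma>\sigma_0).$$
*If $\mu$ is invariant and ergodic under a group of unitary operators commuting with $C$, one may take $T=H$.*

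### 4.3 A Cameron–Martin Inequality for Random Shifts

Let $Q(t)$ be the probability that a standard Gaussian variable exceeds $t$. For a mixture $\nu=m*\gamma$ on $\mathbb R^n$, define its *effective shift* $r(\nu)\ge0$ by
$$Q(r(\nu))=\inf\{\gamma(A):\nu(A)\ge1/2\}.$$
For a deterministic shift, $r(\gamma_x)=|x|$.

**Theorem 5 (Random Shifts).** *Let $\nu=m*\gamma$ and $r=r(\nu)$.*

*(a) If $t\ge0$ and $\nu(E)\le Q(t)$, then $\gamma(E)\le Q(t-r)$.*

*(b) Let $p>1$, $b\ge0$ and $a\le pb$. If some set $A$ satisfies $\gamma(A)\le Q(a)$ and $\nu(A)\ge Q(a-b)$, then*
$$e^{p(p-1)b^2/2}\le2\|\Lambda\|_p^p.$$
*In particular, $r^2\le\log(2\|\Lambda\|_2^2)$.*

Part (a) is the sharp bound for a deterministic shift of length $r$, now valid for every mixture.

This explains the threshold $p=2$. A part of the data of mass $w$ has density at most $\Lambda/w$. Its effective shift is therefore at most about $\sqrt{\log M+2\log(1/w)}$. At that distance, the Gaussian tail of the remaining data still carries mass proportional to $w$, so the rare part cannot be isolated.

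### 4.4 Langevin Dynamics with a Learned Score

Fix $\sigma$ and drop it from the notation. Given an approximate score $G:\mathbb R^n\to\mathbb R^n$, the Crank–Nicolson scheme of Lim et al. can be parametrized as
$$u_{k+1}=e^{-h}u_k+(1-e^{-h})G(u_k)+\sqrt{1-e^{-2h}}\,\xi_k, \tag{3}$$
with independent $\xi_k\sim\gamma$. We start both (1) and (3) from pure noise.

Call $G$ *$\delta$-accurate* if $\int|G-\nabla\Phi^n|^2d\nu^n\le\delta^2$. The left side is the excess of the preconditioned denoising score matching loss over its minimum, in whitened coordinates.

**Theorem 6 (Resolution-Independent Sampling).** *Suppose $\nu_\sigma\ll\mu_\sigma$, and let $\varepsilon\in(0,1)$.*

*(a) The solution $U^n_t$ of (1) satisfies $\sup_n\mathrm{TV}(\mathrm{Law}(U_t^n),\nu^n)\to0$ as $t\to\infty$. If $M_\sigma<\infty$, this supremum is at most $cM_\sigma^{3/4}e^{-t/C_P(\nu_\sigma)}$.*

*(b) If $\sup_n\int|\nabla\Phi^n|^2d\nu^n<\infty$, there are $N,h,\delta>0$ such that*
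$$\mathrm{TV}(\mathrm{Law}(u_N),\nu^n)\le\varepsilon$$
*for every $n$ and every $\delta$-accurate $G$.*

*(c) If $M=M_{\sigma_0}<\infty$ for some $\sigma_0<\sigma$, the conclusion of (b) holds with*
$$N\le c_{\sigma/\sigma_0}\,M^3\varepsilon^{-2}\log^3(2M/\varepsilon),\qquad \delta=\frac{c\,\varepsilon}{M\log(2M/\varepsilon)}.$$

No data are discarded in Theorem 6, and $G$ need only be measurable.

**Remark.** Absolute continuity is necessary for sampling in total variation on $H$ itself. Suppose $G$ takes values in the Cameron–Martin space. Each transition law of (3) is then equivalent to the corresponding Ornstein–Uhlenbeck transition law, and the latter chain preserves $\mu_\sigma$. By induction, $\mathrm{Law}(u_N)\ll\mu_\sigma$. The error is therefore at least the mass of the singular part of $\nu_\sigma$.

### 4.5 Conditional Sampling

Let $\mu^y(du)=z^{-1}\ell(u)\mu(du)$ be a posterior, where $0\le\ell\le1$ is any measurable likelihood and $z>0$ is the evidence. Since $\mu^y\le\mu/z$, Theorem 1 gives
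$$C_P(\mu^y*\mu_\sigma)\le c\,z^{-1}\sqrt{M_\sigma\log(2M_\sigma/z^2)}.$$
Theorems 2 and 6 transfer in the same way. The forward map needs no continuity, and the posterior may have any number of modes.

## 5 Examples

### 5.1 Sub-Gaussian Random Fields

Suppose $\mathbb E e^{\langle u,h\rangle}\le Ke^{\langle\Sigma h,h\rangle/2}$ for all $h\in H$, where $\Sigma e_j=q_je_j$. Let $D$ be diagonal with entries $\rho_j=q_j/(\sigma^2\lambda_j)$. If every $\rho_j<1$, then at each resolution
$$\mathbb Ee^{\langle X,X'\rangle}\le K\,\mathbb Ee^{\langle DX,X\rangle/2}=K\,\mathbb Ee^{\langle X,D^{1/2}\xi\rangle}\le K^2\prod_j(1-\rho_j^2)^{-1/2}.$$
So if $\sum_j(q_j/\lambda_j)^2<\infty$, Theorems 1 and 2 apply for $\sigma^2>\max_jq_j/\lambda_j$.

For smaller $\sigma$, restrict the finitely many coordinates with $\rho_j>1/2$ to a bounded set. The same calculation gives an $L^2$ density for the restricted data. Letting the set grow shows that $\nu_\sigma\ll\mu_\sigma$, so Theorem 4 applies at every noise level.

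For Matérn operators $\Sigma$ and $C$ of orders $\alpha_1$ and $\alpha_2$ on $\mathbb T^d$, the condition is $\alpha_1-\alpha_2>d/4$. For Gaussian data, the Cameron–Martin assumption requires $\alpha_1-\alpha_2>d/2$.

### 5.2 A Randomly Located Cusp

Let $H$ be the mean-zero subspace of $L^2(\mathbb T)$, and let $C$ have eigenvalue $k^{-2}$ at frequency $k$. For $z$ uniform on $\mathbb T$, set
$$u_z=\sqrt2\sum_{k\ge1}k^{-3/2}\cos2\pi k(\cdot-z).$$
This function has a square-root cusp at $z$, and no sample lies in the Cameron–Martin space.

The exponent defining $M_\sigma$ is a partial sum of $\sigma^{-2}\sum_kk^{-1}\cos2\pi k(z-z')$. These sums are at most $\sigma^{-2}(c-\log|2\sin\pi(z-z')|)$. Hence $M_\sigma<\infty$ for $\sigma>1$.

More precisely, the density is the total mass of a Gaussian multiplicative chaos on the circle, and it exists for $\sigma>1/\sqrt2$ (Kahane, 1985; Shamov, 2016). The data law is ergodic under translations. Theorem 4 therefore gives $C_{LS}(\nu_\sigma)<\infty$ for every $\sigma>1/\sqrt2$, with no data discarded.

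## 6 Discussion and Conclusions

The density that defines the function-space score also governs the sampler. Its existence gives convergence uniformly in the resolution, its second moment gives a spectral gap, and any higher moment gives a logarithmic Sobolev inequality.

The bounds concern one noise level and a cold start. They deteriorate as $\sigma\to0$, and Theorem 3(a) shows that they must. We have not analyzed the gain from annealing or the Euler–Maruyama scheme, and the powers of $M$ in Theorem 6(c) are not optimized. Equivalence is also not necessary for a spectral gap, as Gaussian data with matched noise show. Finding a criterion that covers such singular cases remains open.

## Appendix A. Notation

We write $\varphi$ for the standard Gaussian density and $\nu(f)=\int f\,d\nu$. The ratio $Q/\varphi$ is decreasing, and for $t>0$
$$\frac{\varphi(t)}{1+t}\le Q(t)\le\min\Big(\tfrac12e^{-t^2/2},\ \frac{\varphi(t)}{t}\Big).$$
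The Ornstein–Uhlenbeck operator is $O_\theta f(y)=\mathbb Ef(\theta y+\sqrt{1-\theta^2}\,\xi)$. For $\theta=\sigma_0/\sigma\le1$, we have $\Lambda^n_\sigma=O_\theta\Lambda^n_{\sigma_0}$.

We use the following standard facts. Those without a citation are in Bakry et al. (2014).

- **(F1)** Ehrhard (1983): if $\Phi$ is convex, then $z\mapsto-Q^{-1}(\gamma(\Phi\le z))$ is concave.
- **(F2)** $C_P(\gamma_x)=C_{LS}(\gamma_x)=1$.
- **(F3)** Nelson (1973) and Borell (1982): if $\xi,\tilde\xi$ are $\theta$-correlated standard Gaussian vectors or sequences, with $0<\theta<1$, and $f,g\ge0$, then
$$\|f\|_{1-\theta}\|g\|_{1-\theta}\le\mathbb Ef(\xi)g(\tilde\xi)\le\|f\|_{1+\theta}\|g\|_{1+\theta}.$$
Also $\|O_\theta f\|_{1+\theta^{-2}}\le\|f\|_2$, and $\|q\|_4\le3\|q\|_2$ for polynomials $q$ of degree two.
- **(F4)** Rothaus' lemma: $\operatorname{Ent}_\nu(f^2)\le\operatorname{Ent}_\nu\big((f-\nu(f))^2\big)+2\operatorname{Var}_\nu(f)$.
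- **(F5)** Föllmer (1985): if $v$ is adapted, the law of $W+\int_0^\cdot v_s\,ds$ has relative entropy at most $\frac12\mathbb E\int|v_s|^2ds$ with respect to Wiener measure.

By Jensen's inequality, if $f$ vanishes outside $A$, then
$$\operatorname{Ent}_\nu(f^2)\ge\nu(f^2)\log\big(1/\nu(A)\big). \tag{4}$$

## Appendix B. Proofs of Theorems

### B.1 Random Shifts

**Proof of Theorem 5.** If $\Phi$ is constant, then $\nu=\gamma$ and both claims are immediate. Otherwise $\Phi$ is unbounded above, and its level sets are null by analyticity.

*Reduction to one dimension.* The function in (F1) is then an increasing concave bijection from $(\inf\Phi,\infty)$ onto $\mathbb R$. Let $\psi$ be its inverse, which is convex and increasing. The variable $\Gamma=\psi^{-1}(\Phi)$ is standard Gaussian under $\gamma$. Under $\nu$ it has density $f=e^{\psi}\varphi$.

Define an increasing $C^1$ bijection $\tau$ of $\mathbb R$ by $\nu(\Gamma>a)=Q(\tau(a))$. By the Neyman–Pearson lemma,
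$$\gamma(A)\le Q(a)\quad\Longrightarrow\quad\nu(A)\le Q(\tau(a)), \tag{5}$$
with equality for $A=\{\Gamma>a\}$. Thus $\tau(r)=0$. Since $\psi$ is increasing, $\tau(a)\le a$, which confirms that $r\ge0$.

*The map $\tau$ is 1-Lipschitz.* This is a one-dimensional analogue of the contraction theorem of Caffarelli (2000), and we verify it directly. Fix $a$ and put $k=\psi'(a+)-a$. Convexity gives
$$f(a+s)\ge f(a)\,\varphi(s-k)/\varphi(k)\qquad\text{for all }s.$$
Integrating over $s>0$ and over $s<0$, and writing $\tau=\tau(a)$, we get
$$Q(\tau)\ge f(a)\frac{Q(-k)}{\varphi(k)},\qquad Q(-\tau)\ge f(a)\frac{Q(k)}{\varphi(k)}.$$
Use the first inequality if $\tau\ge-k$, and the second otherwise. Since $Q/\varphi$ is decreasing, both cases give $f(a)\le\varphi(\tau)$. Hence $\tau'(a)=f(a)/\varphi(\tau)\le1$.

*(a)* We may assume $\gamma(E^c)=Q(a)$ with $a$ finite. Since $\nu(E^c)\ge Q(-t)$, (5) gives $\tau(a)\le-t\le0$. So $a\le r$, and $t\le\tau(r)-\tau(a)\le r-a$. Therefore $\gamma(E)=Q(-a)\le Q(t-r)$.

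*(b)* By (5), $\tau(a)\le a-b$. The Lipschitz bound gives $\nu(\Gamma>g)\ge Q(g-b)$ for all $g\ge a$.

Let $\ell(g)=e^{bg-b^2/2}\mathbf 1_{g>a}$. The function $\ell^{p-1}$ is nondecreasing and vanishes on $(-\infty,a]$. Its mean under the law of $\Gamma$ induced by $\nu$ is therefore at least its mean under $N(b,1)$. With Hölder's inequality,
$$\|\ell\|_p^p\le\int\ell(\Gamma)^{p-1}\Lambda\,d\gamma\le\|\ell\|_p^{p-1}\|\Lambda\|_p.$$
Finally, $\|\ell\|_p^p=e^{p(p-1)b^2/2}Q(a-pb)$ and $Q(a-pb)\ge1/2$. The last assertion is the case $p=2$, $a=b=r$. ∎

**Corollary 7.** *For every Borel set $E$ and $\eta\in(0,1)$,*
$$\gamma(E)\le2e^{(1/\eta-1)r^2/2}\,\nu(E)^{1-\eta}. \tag{6}$$
*Moreover, $\int\Lambda^{-1}d\gamma\le6e^{3r^2/2}$.*

**Proof.** The bound (6) is trivial if $\nu(E)=0$ or $\nu(E)>1/2$. Otherwise write $\nu(E)=Q(t)$ with $t\ge0$. Apply Theorem 5(a), and then Hölder's inequality to
$$Q(t-r)=\int_t^\infty e^{rg-r^2/2}\varphi(g)\,dg.$$

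For $E_z=\{\Lambda<1/z\}$ we have $\nu(E_z)\le\gamma(E_z)/z$. Taking $\eta=1/3$ in (6) gives $\gamma(E_z)\le\min(1,8e^{3r^2}z^{-2})$. Integrate over $z>0$. ∎

### B.2 Overlap and the Poincaré Inequality

For a Borel set $S$ with $m(S)>0$, let $\nu^S=m(\cdot\mid S)*\gamma$. Say that $m$ has *detection radius at most $R$* if
$$r(\nu^S)^2\le R^2+2\log\big(1/m(S)\big)\qquad\text{for all such }S. \tag{7}$$

**Lemma 8.** *Assume (7). Put $\rho=\sqrt{R^2+2\log2}$ and $\beta=\varphi(\rho)/(14\rho)$. For all Borel sets $S,S',A$ with $m(S')\ge1/2$,*
$$\mathbb P(X\in S,\ Y\notin A)+\mathbb P(X\in S',\ Y\in A)\ge\beta\,m(S).$$

**Proof.** Assume $w=m(S)>0$, and put $s=\sqrt{\rho^2+2\log(1/w)}$. Then $s\ge\rho\ge1$, $r(\nu^S)\le s$ and $r(\nu^{S'})\le\rho$.

Suppose that both $\nu^S(A^c)<Q(\rho+1/\rho)$ and $\nu^{S'}(A)<Q(s-1/\rho)$. Theorem 5(a), applied to each of the two mixtures, gives
$$\gamma(A^c)<Q(\rho+1/\rho-s),\qquad\gamma(A)<Q(s-1/\rho-\rho).$$
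The right sides sum to one, which is impossible. So at least one of the two assumed inequalities fails.

It remains to estimate the two thresholds. Using $\varphi(s)=w\varphi(\rho)$ and $e^{z}\ge ez$,
$$Q(\rho+1/\rho)\ge\frac{e^{-3/2}\varphi(\rho)}{3\rho}\ge\beta,\qquad Q(s-1/\rho)\ge\frac{w\varphi(\rho)e^{s/\rho-1/2}}{2s}\ge\frac{w\varphi(\rho)}{2\rho}\ge2\beta w.$$
Multiplying by $m(S)=w$ or by $m(S')\ge1/2$, respectively, proves the claim. ∎

**Proposition 9.** *Under (7), $C_P(\nu)\le c(1+R)e^{R^2/2}$.*

**Proof.** Let $f$ be bounded and Lipschitz, and put $F(x)=\gamma_x(f)$. Subtract a constant so that zero is a median of $F(X)$. Let $\Delta=f(Y)-F(X)$.

For $t>0$, apply Lemma 8 with
$$S=\{F>2t\},\qquad S'=\{F\le0\},\qquad A=\{f>t\}.$$
The two events in the lemma are disjoint, and each implies $|\Delta|>t$. Hence $\beta\,\mathbb P(F(X)>2t)\le\mathbb P(|\Delta|>t)$. The same holds for $-f$, so
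$$\mathbb P(|F(X)|>2t)\le\frac2\beta\,\mathbb P(|\Delta|>t).$$
Integrating against $t\,dt$ gives $\mathbb EF(X)^2\le(8/\beta)\mathbb E\Delta^2$.

Since $\mathbb E[\Delta\mid X]=0$, and $\mathbb E\Delta^2\le\mathcal E(f)$ by (F2),
$$\operatorname{Var}_\nu(f)\le\mathbb EF(X)^2+\mathbb E\Delta^2\le(1+8/\beta)\,\mathcal E(f).$$
Finally, $1/\beta\le c(1+R)e^{R^2/2}$. ∎

**Proof of Theorem 1.** At each resolution, the density of $\nu^S$ is at most $\Lambda/m(S)$. Theorem 5(b) gives $r(\nu^S)^2\le\log(2M_\sigma/m(S)^2)$. Thus (7) holds with $R^2=\log(2M_\sigma)$, and Proposition 9 applies. ∎

### B.3 The Logarithmic Sobolev Inequality

**Proposition 10.** *Assume (7). Suppose there are $\kappa\in(0,1]$ and $K\ge1$ such that, for all $\alpha\in(0,1]$ and all Borel sets $A$ with $\gamma(A)\le\alpha$,*
$$m\{x:\gamma_x(A)>\alpha^\kappa\}\le K\alpha^{1+\kappa}. \tag{8}$$
*Then $C_{LS}(\nu)\le c_\kappa(1+R^2+\log K)(1+R)e^{R^2/2}$.*

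**Proof.** Let $f\ge0$ be bounded and Lipschitz, with $\nu(f^2)=1$. For integers $k\ge1$, put
$$A_k=\{f>2^k\},\qquad f_k=\min\big((f-2^k)_+,2^k\big).$$
Then $\nu(A_k)\le4^{-k}$ and $\sum_k\mathcal E(f_k)\le\mathcal E(f)$.

Let $\zeta=(1+\kappa/2)/(1+\kappa)\in[1/2,1)$. Apply (6) with $\eta=(1-\zeta)/2$ and $r(\nu)\le R$. There is an integer $1\le k_0\le c_\kappa(1+R^2+\log K)$ such that
$$\gamma(A_k)\le\alpha_k:=4^{-\zeta k}\quad(k\ge k_0),\qquad\sum_{k\ge k_0}kK2^{-\kappa k}\le1.$$

Fix $k\ge k_0$. By (8), outside a set of $x$ of mass at most $K4^{-k}2^{-\kappa k}$, we have $\gamma_x(A_k)\le\alpha_k^\kappa\le2^{-\kappa k}$. For these $x$, (4) and (F2) give
$$\kappa k\log2\cdot\gamma_x(f_k^2)\le2\gamma_x(|\nabla f_k|^2).$$
For the remaining $x$, use $f_k^2\le4^k$. Integrating over $m$ yields
$$k\,\nu(f_k^2)\le\frac3\kappa\,\mathcal E(f_k)+kK2^{-\kappa k}.$$

On $\{2^{k+1}<f\le2^{k+2}\}$ we have $f^2\log f^2\le70k f_k^2$. On $\{f\le2^{k_0+1}\}$ we have $f^2\log f^2\le2(k_0+1)f^2$. Summing over $k\ge k_0$ and using homogeneity,
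$$\operatorname{Ent}_\nu(f^2)\le\frac{210}\kappa\,\mathcal E(f)+(72+2k_0)\,\nu(f^2).$$
This extends to signed $f$ by taking $|f|$. Apply it to $f-\nu(f)$, and conclude with (F4) and Proposition 9. ∎

**Proof of Theorem 2.** Condition (7) holds with $R^2=\log(2M_\sigma)\le2\log(2\|\Lambda_\sigma\|_p)$. To verify (8), choose $\kappa\in(0,1/9]$ such that
$$(p-1)(1-\sqrt\kappa)^2>1+\kappa.$$
Write $\alpha=e^{-s^2/2}$ with $s\ge0$. For $s<3$, (8) holds with $K=e^5$.

For $s\ge3$, let $S$ be the set in (8), and assume $m(S)>0$. Then
$$\gamma(A)\le\alpha\le Q(s-1),\qquad\nu^S(A)\ge\alpha^\kappa\ge Q(\sqrt\kappa\,s).$$
Apply Theorem 5(b) to $\nu^S$ with $a=s-1$ and $b=(1-\sqrt\kappa)s-1$. These satisfy $a\le2b\le pb$. We obtain
$$m(S)\le2\|\Lambda_\sigma\|_p\,e^{-(p-1)b^2/2}\le c_p\|\Lambda_\sigma\|_p\,\alpha^{1+\kappa}.$$
Proposition 10 gives the stated bound. The last assertion follows from (F3), because $\Lambda^n_\sigma=O_\theta\Lambda^n_{\sigma_0}$ with $\theta<1$. ∎

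### B.4 Measure Equivalence

**Proof of Theorem 4.** Work with infinite sequences whitened at level $\sigma_0$, so that $\gamma$ is the product Gaussian measure and $Y=X+\xi\sim\nu$. Define
$$B=\{d\nu/d\gamma\le L\},\qquad T=\{x:\gamma_x(B)\ge3/4\}.$$
Markov's inequality gives $\mu(T^c)\le4\nu(B^c)\le\varepsilon$.

Let $\theta=\sigma_0/\sigma\le1$ and $Y'=\theta Y+\sqrt{1-\theta^2}\,\xi'$, with $\xi'\sim\gamma$ independent. Then $Y'$ is the whitened observation at level $\sigma$.

Let $S\subset T$ have mass $w=\mu(S)>0$. Given $X\in S$, the law of $Y$ restricted to $B$ has a $\gamma$-density $g$ with $g\le L/w$ and $\int g\,d\gamma\le1$. For every set $A$ depending on finitely many coordinates,
$$\mathbb P(Y\in B,\ Y'\in A\mid X\in S)=\int g\,O_\theta\mathbf 1_A\,d\gamma. \tag{9}$$

*Poincaré inequality.* If $\mathbb P(Y'\in A\mid X\in S)\ge1/2$, the left side of (9) is at least $1/4$. The right side is at most $(L/w)\gamma(A)$. So at any resolution, the effective shift $r$ of this part of the data satisfies
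$$w\le4LQ(r)\le2Le^{-r^2/2}.$$
Its mass under $\mu(\cdot\mid T)$ is at most $2w$. Thus (7) holds for the conditioned data with $R^2=2\log(4L)$, and Proposition 9 applies.

*Logarithmic Sobolev inequality.* Let $\theta<1$, $k=(1+\theta)/(1-\theta)$ and $\kappa=(1-\theta)/(k+\theta)$. Given $A$ with $\gamma(A)\le\alpha$, take
$$S=\{x\in T:\gamma_{\theta x}(A)>\alpha^\kappa\},$$
and assume $w=\mu(S)>0$. Apply the lower bound in (F3) conditionally on $X=x$, and the upper bound to the right side of (9). This gives
$$\big(\tfrac34\alpha^\kappa\big)^{1/(1-\theta)}\le\|g\|_{1+\theta}\,\alpha^{1/(1+\theta)}\le\big((L/w)^\theta\alpha\big)^{1/(1+\theta)}.$$
Hence $w\le c_\theta L\alpha^{(1-k\kappa)/\theta}=c_\theta L\alpha^{1+\kappa}$. So (8) holds for the conditioned data with $K=c_\theta L$, and Proposition 10 applies.

*Ergodic data.* Each operator in the group preserves both the noise and $\nu$. It therefore preserves $B$ up to a set that is null for both. Consequently $x\mapsto\gamma_x(B)$ is invariant almost everywhere, and so it equals its mean $\nu(B)\ge3/4$ almost surely. Thus $\mu(T)=1$. ∎

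### B.5 Sampling

**Proof of Theorem 6.** Absolute continuity gives $\inf\{\mu_\sigma(A):\nu_\sigma(A)\ge1/2\}>0$, so $\sup_nr(\nu^n)<\infty$. By Corollary 7,
$$Z:=\sup_n\int\Big(\frac{d\gamma}{d\nu^n}\Big)^2d\nu^n<\infty,\qquad Z\le6(2M_\sigma)^{3/2}.$$
Equation (1) does not explode, since it is symmetric with respect to a probability measure with a smooth positive density. Let $\mathcal P_t$ be its semigroup.

*(a)* By Cauchy–Schwarz,
$$|\mathbb P(U_t^n\in A)-\nu^n(A)|^2\le Z\operatorname{Var}_{\nu^n}(\mathcal P_t\mathbf 1_A).$$
This gives the exponential bound when $M_\sigma<\infty$.

In general, apply Theorem 4 at level $\sigma$ with discarded mass at most $\eta$, and call the resulting Poincaré constant $C_\eta$. For $0\le f\le1$, bound the variance by the mean square deviation from $\nu^T_\sigma(f)$. Since $\mu(T)\nu^T_\sigma\le\nu_\sigma$, this gives
$$\operatorname{Var}_{\nu^n}(f)\le C_\eta\,\mathcal E(f)+\eta\qquad\text{for every }n.$$
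This is a weak Poincaré inequality in the sense of Röckner and Wang (2001). As $\frac d{dt}\operatorname{Var}(\mathcal P_tf)=-2\mathcal E(\mathcal P_tf)$, it implies
$$\operatorname{Var}_{\nu^n}(\mathcal P_t\mathbf 1_A)\le\eta+e^{-2t/C_\eta}.$$
Let $t\to\infty$ and then $\eta\to0$.

*Discretization.* We use the usual change-of-measure argument (S. Chen et al., 2023). Write $b^n=\nabla\Phi^n$. For the stationary solution of (1), put
$$\omega_n(h)^2=\sup_{s\le h}\mathbb E|b^n(U_s)-b^n(U_0)|^2.$$
The scheme (3) consists of the grid values of the solution of
$$dV_s=\big(-V_s+G(V_{h\lfloor s/h\rfloor})\big)\,ds+\sqrt2\,dW_s.$$
The process $U$ solves this same equation with $W$ replaced by $W+\int_0^\cdot v_s\,ds$, where
$$\sqrt2\,v_s=b^n(U_s)-G(U_{h\lfloor s/h\rfloor}).$$

Let $d(y)$ be the total variation distance between the laws of $U_{Nh}$ and $u_N$ when both start at $y$. By (F5), data processing, Pinsker's inequality and stationarity,
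$$\int d(y)^2\,\nu^n(dy)\le\tfrac14Nh\big(\delta^2+\omega_n(h)^2\big).$$
Cauchy–Schwarz changes the initial law to $\gamma$ and yields
$$\mathrm{TV}(\mathrm{Law}(u_N),\nu^n)\le\mathrm{TV}(\mathrm{Law}(U^n_{Nh}),\nu^n)+\tfrac12\sqrt{ZNh\big(\delta^2+\omega_n(h)^2\big)}. \tag{10}$$

By the spectral theorem, a vector field $\tilde b$ in the domain of $\mathcal E$ satisfies $\mathbb E|\tilde b(U_s)-\tilde b(U_0)|^2\le2s\,\mathcal E(\tilde b)$, with energies summed over components. Therefore
$$\omega_n(h)\le2\|b^n-\tilde b\|_{L^2(\nu^n)}+\sqrt{2h\,\mathcal E(\tilde b)}. \tag{11}$$

*(b)* By (F2), finite score energy implies that $\nu^n$ has finite entropy relative to $\gamma$. Each data coordinate is then square-integrable.

Pad $b^n=\mathbb E[X_{\le n}\mid Y_{\le n}]$ with zeros. For $l\le n$, the tower property gives
$$\mathbb E|b^n-b^l|^2=\mathbb E|b^n|^2-\mathbb E|b^l|^2.$$
So $(b^n)$ is Cauchy in $L^2(\nu_\sigma;\ell^2)$. Given $\eta>0$, one smooth compactly supported field $\tilde b$ on some $\mathbb R^l$ lies within $\eta$ of every $b^n$ with $n\ge l$. Its energy does not depend on $n$. The finitely many smaller $n$ are approximated separately. By (11), $\sup_n\omega_n(h)\to0$ as $h\to0$.

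Now choose $t=Nh$ using (a), and then choose $h$ and $\delta$ using (10).

*(c)* Write $\Lambda=\Lambda^n_\sigma=O_\theta f$, where $f=\Lambda_{\sigma_0}^n$ and $\theta=\sigma_0/\sigma$. Then
$$\nabla^2\Lambda(y)=\frac{\theta^2}{1-\theta^2}\,\mathbb E\big[f(\theta y+\sqrt{1-\theta^2}\,\xi)\,(\xi\xi^{\mathsf T}-I)\big].$$
Pair this with a symmetric matrix of unit Hilbert–Schmidt norm. By (F3), the resulting quadratic polynomial in $\xi$ has $L^4$ norm at most $3\sqrt2$. Hölder's inequality with exponents $2,4,4$ gives
$$\|\nabla^2\Lambda\|_{HS}^2\le c_\theta\,\Lambda\,(O_\theta f^2)^{1/2}.$$
Since $0\preceq\nabla^2\Phi\preceq\nabla^2\Lambda/\Lambda$,
$$\mathcal E(b^n)\le\int\Lambda^{-1}\|\nabla^2\Lambda\|_{HS}^2\,d\gamma\le J:=c_\theta\sqrt M,$$
where we may take $J\ge1$. Also $b^n\in L^2(\nu^n)$, because $\Lambda\in L^2(\gamma)$ implies finite second moments. Thus (11) gives $\omega_n(h)^2\le2hJ$.

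Since $M_\sigma\le M$, Theorem 1 and part (a) make the first term of (10) at most $\varepsilon/2$ for
$$t=Nh=c\sqrt M\log^{3/2}(2M/\varepsilon).$$
The second term is at most $\varepsilon/2$ if $\delta^2\le\varepsilon^2/(2Zt)$ and $h\le\varepsilon^2/(4ZtJ)$. Substituting $Z\le cM^{3/2}$ gives the stated values of $N$ and $\delta$. ∎

### B.6 Sharpness

**Proof of Theorem 3.** We specify the whitened coordinates. Coordinates that are not mentioned are zero.

*(a)* Let $X_1=\pm R$ with equal probabilities, so that $M_\sigma=\cosh R^2$. For $f(y)=\max(-1,\min(1,Ry_1))$ we have
$$\operatorname{Var}(f)\ge1/2,\qquad\mathcal E(f)\le2R\,\varphi(R-1/R)\le2eR\,\varphi(R).$$

For (b) and (c), let the coordinates with $k\ge3$ be independent, with $X_k=a_k$ with probability $w_k$ and $X_k=0$ otherwise. In both cases $\sum_kw_k<\infty$. So almost every sample has finitely many nonzero coordinates and lies in $C^{1/2}(H)$. The norm $\|\Lambda_\sigma\|_p$ is the product of the one-dimensional norms.

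*(b)* Take $a_k=k^2$ and $w_k=e^{-(k^2-2k)^2/2}$. By (2), the $k$-th norm is at most $1+w_ke^{(p-1)k^4/2}$. The product converges for every $p<2$.

Let $f$ depend on $y_k$ only and rise linearly from $0$ to $1$ on $[k^2-k-1,\,k^2-k]$, being constant on either side. For large $k$,
$$\operatorname{Var}(f)\ge w_k/4,\qquad\mathcal E(f)\le Q(k^2-k-1)+w_kQ(k)=o(w_k).$$
Hence $C_P(\nu_\sigma)=\infty$.

*(c)* Take $a_k=k$ and $w_k=e^{-k^2/2}/k$. The $k$-th squared $L^2$ norm is $1+w_k^2(e^{k^2}-1)\le1+k^{-2}$, so $M_\sigma<\infty$.

Let $f$ rise linearly from $0$ to $1$ on $y_k\in[k,k+1]$, being constant on either side. Then
$$\mathcal E(f)\le\nu_\sigma(f>0)\le Q(k)+w_k\le2w_k,\qquad\nu_\sigma(f^2)\ge Q(1)\,w_k.$$
By (4), $\operatorname{Ent}(f^2)/\mathcal E(f)\ge\frac12Q(1)\log\big(1/(2w_k)\big)$, which tends to infinity. Hence $C_{LS}(\nu_\sigma)=\infty$. ∎
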